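# Smooth Limits: A Short Proof of Consistency for $\lambda_S$

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiable programming language $\lambda_S$ of Sherman, Michel and Carbin assigns to each program a tower of interval-valued derivatives. Its main theorem says that, at ground types, each level of the tower encloses the Clarke derivative of the level below. The published argument is a sketch that uses nonsmooth calculus at every order.

We give a complete proof that uses no calculus rule for Clarke derivatives. A tower is consistent exactly when it is a limit of smooth maps and every bounded level rests on real-valued ones. The classical rules pass to such limits, and this handles composition, nested differentiation, integration, root finding and optimization.

The printed definitions need four corrections, which we justify by examples. We read consistency one output coordinate at a time, extend maps to intervals continuously, and let root finders return $\bot$ where no root is bracketed. We also drop the category laws, because composition of towers is not associative.

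## 1 Introduction

Code that gets differentiated is often not smooth. It takes maxima, integrates functions with corners, and calls solvers. Sherman, Michel and Carbin [1] designed $\lambda_S$ to give such code derivatives of all orders. A program denotes a tower $f^{(0)},f^{(1)},\dots$ of interval-valued maps. The reason to trust these intervals is the *consistency theorem* [1, Proposition 5.4]: for a program of ground type and every $k$,

$$f^{(k+1)}\ \supseteq\ \text{the Clarke derivative of } f^{(k)}.$$

This is awkward to prove directly, since the calculus rules for Clarke derivatives are only inclusions. The argument outlined in [1] repeats the induction behind Faà di Bruno's formula, using a nonsmooth chain rule and a nonsmooth product rule for tensors. It then appeals to the laws of a Cartesian category and the Yoneda lemma. The details for composition and for the five higher-order primitives are omitted.

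**Approach.** We do the calculus on smooth functions and take a limit at the end. Each operation on towers is a classical differentiation formula evaluated on intervals, and interval evaluation is continuous. So a formula that is true for smooth approximants remains true, as an enclosure, in the limit. For first derivatives this idea is Warga's [3].

**Contributions.**

1. We characterize consistent towers, at all orders at once, by smooth approximation (Proposition 4.4).
2. We deduce that composition and differentiation preserve consistency (§4.5), as do integration, root finding and optimization (§5.1).
3. We obtain the consistency theorem for every term of $\lambda_S$ with ground context and ground type (Theorem 5.5).

Taken literally, the theorem in [1] is false, and what we prove is its corrected form. Consistency is read coordinatewise, the extension of maps to intervals is the continuous one, and root finders return $\bot$ where no root is bracketed. The semantic clauses are used without category laws. §6 shows why each change is needed. We also make precise the clauses for optimization and tangents that [1] leaves informal. There is no restriction on the order of differentiation or on how constructs are nested.

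## 2 An Introduction to Smooth Limits

Consider $a(x)=\max(x,-x)$. At $0$, in direction $1$, its tower reads $0,\ [-1,1],\ \bot,\ \bot,\dots$, where $\bot$ is the whole line. Now take the smooth functions $\varphi_j(x)=\sqrt{x^2+j^{-2}}$ and any $x_j\to0$. The values $\varphi_j(x_j)$ tend to $0$, the slopes stay in $[-1,1]$, and the second derivatives may blow up. The tower records where the derivatives of $\varphi_j$ can accumulate.

In $a\circ a$, the inner function lands on the corner of the outer one, so the classical chain rule does not apply. It does apply to $\varphi_j\circ\varphi_j$, whose slope is a product of two numbers in $[-1,1]$. Its slopes therefore accumulate in $[-1,1]\cdot[-1,1]$, which is what the semantics computes.

Approximation alone is not quite enough. The tower with constant value $[0,1]$ and zero derivatives is approximated by the constant $1/2$, but it has no real-valued function to differentiate. We exclude it by a second condition, *tightness*.

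## 3 Syntax and Semantics of $\lambda_S$

The language is the simply typed lambda calculus with a type $\Re$ of interval reals, a unit type, products, and tangent types $\mathrm{Tan}\,\tau$. A *ground* type is built from $\Re$, unit and products. The constants are:

- numerals, $+,-,\times,/$, `max`, `sin` and `exp`;
- `integral01`, `cutRoot`, `firstRoot`, `argmax01` and `max01`, of type $(\Re\to\Re)\to\Re$;
- `tangent` and the conversions for tangent types.

We recall the meaning of each construct where it is needed. The outside facts we use are Faà di Bruno's formula and the implicit function theorem for smooth maps, bounded convergence, and Rademacher's theorem. The last is used in this form: a locally Lipschitz $M$ is differentiable almost everywhere, and $D(M*\rho)=(DM)*\rho$ for smooth, compactly supported $\rho$.

## 4 Consistency of the First-Order Language

### 4.1 Preliminaries

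Let $\mathcal R$ consist of the nonempty compact intervals and $\bot=\mathbb R$. We identify reals with singletons. A *box* is an element $Z$ of $\mathcal R^p$, and $Z^\varepsilon$ is $Z$ widened by $\varepsilon$ in every coordinate.

Write $Z_j\to Z$ if, for every $\varepsilon>0$, we have $Z_j\subseteq Z^\varepsilon$ for all large $j$. This is convergence in the Scott topology, and continuity always refers to it. Every sequence converges to $\bot$. Interval addition is continuous, and a sum is $\bot$ exactly when some summand is.

A continuous $g:\mathbb R^p\to\mathcal R$ differs from $\bot$ on an open set, where it is locally bounded. We extend it to boxes by

$$g(Z)=\bigcap_{\varepsilon>0}\ \operatorname{hull}\bigcup_{z\in Z^\varepsilon}g(z),\tag{1}$$

where the hull is the smallest element of $\mathcal R$ containing the set. On bounded boxes, compactness shows that this is the plain hull of the values on $Z$, as in [1]. If $g(Z)\ne\bot$, the hulls in (1) are compact for small $\varepsilon$ and shrink to $g(Z)$. Hence $g$ is bounded on some $Z^\varepsilon$, and the extension is continuous.

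If $M$ is Lipschitz near $x$, its *Clarke derivative* $\partial M(x)$ is the convex hull of all limits of $DM(x_j)$, taken along points of differentiability $x_j\to x$ [2].

### 4.2 Smoothish Maps

A *tower* $f:\mathbb R^n\rightsquigarrow\mathbb R^m$ is a sequence of continuous maps $f^{(k)}:\mathbb R^n\times(\mathbb R^n)^k\to\mathcal R^m$. We write $f^{(k)}(x;v)$, where $v=(v_1,\dots,v_k)$. A smooth map $\varphi$ gives the tower $(D^k\varphi)_k$.

For a scalar tower, let $M_k(x)$ be $f^{(k)}(x;\cdot)$ if this is a real multilinear form, and undefined otherwise.

**Definition 4.1.** A scalar tower is *consistent*, or *smoothish*, if the following holds for every $k$ and $x$.

> $(C_k)$ If $f^{(k+1)}(x;v)\neq\bot$, then $M_k$ is defined and Lipschitz near $x$, and $\partial M_k(x)\,v\subseteq f^{(k+1)}(x;v)$.

A tower is smoothish if each of its coordinates is.

For scalar towers with $n\ge1$, this is the successive consistency of [1]. Indeed, if $M_k$ is not defined and Lipschitz near $x$, that definition forces $f^{(k+1)}(x;v)=\bot$ when all $v_i\ne0$, and hence for all $v$ by continuity. For $n=0$ our condition is slightly stronger.

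### 4.3 Smooth Limits

Call a scalar tower *$k$-finite at $x$* if $f^{(k)}(x;v)\neq\bot$ for some $v$. This is an open condition on $x$. Call it *$k$-exact at $x$* if $f^{(k)}(x;v)$ is real for all $v$. A tower is *tight* if each coordinate that is $(k+1)$-finite at a point is $k$-exact there. That coordinate is then $i$-exact there for all $i\le k$.

Smooth maps $\varphi_j$ *approximate $f$ at order $k$* on an open set $U$ if

$$D^k\varphi_j(x_j;v_j)\to f^{(k)}(x;v)\qquad\text{whenever }(x_j,v_j)\to(x,v)\text{ and }x\in U.$$

Equivalently, for each $\delta>0$, each such $(x,v)$ has a neighborhood on which $D^k\varphi_j$ takes values in $f^{(k)}(x;v)^\delta$ for all large $j$. A *smooth limit* is a tower that a single sequence approximates at all orders on $\mathbb R^n$.

**Lemma 4.2.** *For every smoothish $f$ there are smooth maps $\varphi_j$, its* smoothings, *such that*

$$D^k\varphi_j(x;v)\in f^{(k)}(x^{1/j};v)\qquad\text{for all }k,x,v.$$

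*Consequently $D^k\varphi_j(z_j)\to f^{(k)}(Z)$ whenever points $z_j$ converge to a box $Z$.*

*Proof.* We may take $f$ scalar. Put $\varepsilon=1/(2j)$. Let $s(y)$ be the left endpoint of $f^{(0)}(y)$ if $f^{(0)}$ is nowhere $\bot$ on $y^\varepsilon$, and let $s(y)=0$ otherwise. Then $s$ is Borel and locally bounded. Set $\varphi_j=s*\rho$, where $\rho$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]^n$.

Let $A=f^{(k)}(x^{2\varepsilon};v)$. We may assume $A\ne\bot$, so $f$ is $k$-finite near $x^{2\varepsilon}$. If $k=0$, then $\varphi_j(x)$ is an average of points of $A$.

If $k\ge1$, apply $(C_{k-1}),\dots,(C_0)$ in turn. For each $i<k$, the map $M_i$ is locally Lipschitz near $x^{2\varepsilon}$, and $DM_i(y)\,w\in f^{(i+1)}(y;w)$ for almost all $y$ there. In particular, $s=M_0$ near $x^\varepsilon$, and $DM_i=M_{i+1}$ almost everywhere when $i+1<k$. Differentiating the convolution $k$ times gives

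$$D^k\varphi_j(x;v)=\int\rho(x-y)\,DM_{k-1}(y)\,v\;dy,$$

which is again an average of points of $A$. The last assertion follows from the continuity of (1). ∎

**Lemma 4.3.** *Let a scalar tower $f$ be $k$-exact on an open set $U$. If smooth maps $\varphi_j$ approximate $f$ at orders $k$ and $k+1$ on $U$, then $(C_k)$ holds on $U$.*

*Proof.* On $U$, the real function $f^{(k)}(y;\cdot)$ is the pointwise limit of $D^k\varphi_j(y;\cdot)$. So it is multilinear, and $M_k$ is defined.

Let $A=f^{(k+1)}(x;v)\neq\bot$ and $\delta>0$. Choose open balls $V\ni x$ and $W\ni v$ such that $D^{k+1}\varphi_j$ maps $V\times W$ into $A^\delta$ for all large $j$. The supremum over $W$ of the absolute value is a norm on multilinear forms. Thus the maps $D^k\varphi_j$ are uniformly Lipschitz on $V$, and their limit $M_k$ is Lipschitz there.

By the mean value theorem, the difference quotients of $D^k\varphi_j(\cdot\,;v_1,\dots,v_k)$ in direction $v_{k+1}$ within $V$ lie in $A^\delta$. So do those of the limit. Hence $DM_k(y)\,v\in A^\delta$ at every point of differentiability $y\in V$. As $A^\delta$ is closed and convex, $\partial M_k(x)\,v\subseteq A^\delta$. Let $\delta\to0$. ∎

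**Proposition 4.4.** *A tower is smoothish if and only if it is a tight smooth limit.*

*Proof.* A smoothish tower is tight by definition, and it is a smooth limit by Lemma 4.2. Conversely, apply Lemma 4.3 to each coordinate, on the open set where that coordinate is $(k+1)$-finite. Outside this set $(C_k)$ is vacuous. ∎

### 4.4 Primitives

Constants, linear maps, multiplication, `sin` and `exp` denote the towers of their classical derivatives. So does division, except that all its levels are $\bot$ where the denominator is $0$.

Off the diagonal, `max` is locally linear and has its classical tower. On the diagonal, its first derivative in direction $(u,w)$ is $\operatorname{hull}\{u,w\}$, which is the Clarke derivative, and its higher derivatives are $\bot$.

All these towers satisfy Definition 4.1 directly.

### 4.5 Composition and Differentiation

Pairing acts on coordinates, so it preserves consistency by definition. Composition is defined by Faà di Bruno's formula:

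$$(g\circ f)^{(k)}(x;v)=\sum_{\pi}g^{(|\pi|)}\Big(f^{(0)}(x);\ \big(f^{(|b|)}(x;v_b)\big)_{b\in\pi}\Big).\tag{2}$$

Here $\pi$ ranges over the partitions of $\{1,\dots,k\}$, and $v_b$ lists the directions indexed by the block $b$. We will use two particular summands.

- The *fine* summand comes from the partition into singletons. It shows that if $g\circ f$ is $k$-finite at $x$, then $g$ is $k$-finite on a widening of $f^{(0)}(x)$.
- The *coarse* summand, for $k\ge1$, is $g^{(1)}(f^{(0)}(x);f^{(k)}(x;v))$.

**Proposition 4.5.** *If $f$ and $g$ are smoothish, so is $g\circ f$.*

*Proof.* The levels (2) are continuous by §4.1. We may take $g$ scalar. Let $\varphi_j$ and $\psi_j$ be smoothings of $f$ and $g$.

*Smooth limit.* Formula (2) holds classically for $\psi_j\circ\varphi_j$. By Lemma 4.2, the arguments of each summand converge to the corresponding boxes for $f$. By the same lemma, the summand then converges to its counterpart for $g\circ f$.

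*Tightness.* Suppose $(g\circ f)^{(k+1)}(x;v)\ne\bot$. Put $Y=f^{(0)}(x)$ and $W=f^{(k+1)}(x;v)$. Call a coordinate $i$ *bad* if $W_i=\bot$. The other coordinates of $f$ are exact at $x$ up to order $k$. The fine and coarse summands give an $\varepsilon>0$ such that $g$ is exact up to order $k$ on $Y^{2\varepsilon}$, and $g^{(1)}$ is bounded on $Y^{2\varepsilon}\times W^{2\varepsilon}$.

For large $j$, Lemma 4.2 makes $D\psi_j$ bounded on $Y^\varepsilon\times W$. A linear form that is bounded on a line is constant on it. Hence the partial derivatives of $\psi_j$ in the bad coordinates vanish on $Y^\varepsilon$.

So for $y$ in the interior of $Y^\varepsilon$, the number $D^l\psi_j(y;w_1,\dots,w_l)$ does not depend on the bad coordinates of any argument. For $l\le k$, the same is true of its real limit $g^{(l)}(y;w_1,\dots,w_l)$. Each summand of $(g\circ f)^{(k)}(x;\cdot)$ therefore evaluates a continuous real function on a box whose relevant coordinates are all real. The sum is real, and Proposition 4.4 applies. ∎

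The derivative of $f:\mathbb R^n\rightsquigarrow\mathbb R^m$ is the tower $f':\mathbb R^n\times\mathbb R^n\rightsquigarrow\mathbb R^m$ with

$$f'^{(k)}\big((x,v);(u_1,w_1),\dots,(u_k,w_k)\big)=f^{(k+1)}(x;v,u_1,\dots,u_k)+\sum_{i=1}^k f^{(k)}(x;u_1,\dots,w_i,\dots,u_k).\tag{3}$$

**Proposition 4.6.** *If $f$ is smoothish, so is $f'$.*

*Proof.* Take $f$ scalar, with smoothings $\varphi_j$. Formula (3) holds classically for $(x,v)\mapsto D\varphi_j(x;v)$, so these maps approximate $f'$. If $f'$ is $(k+1)$-finite at $(x,v)$, then $f$ is $(k+2)$-finite at $x$. Hence every term of (3) is real, and $f'$ is tight. ∎

### 4.6 Consistency

Let $\partial_\bot M$ be $\partial M$ where $M$ is defined and locally Lipschitz, and $\bot$ elsewhere. As in [1], we iterate $\partial_\bot$ by treating values other than singletons as undefined.

**Proposition 4.7.** *Every term of the first-order language of [1], with arbitrary smoothish maps as constants, denotes a smoothish map. Moreover, every scalar smoothish $f$ satisfies*

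$$\partial_\bot^{k+1}M_0(x)\,v\subseteq f^{(k+1)}(x;v)\qquad\text{for all }k,x,v.\tag{4}$$

*Proof.* Denotations in that language are built from constants and linear maps by pairing, composition and $f\mapsto f'$. So Propositions 4.5 and 4.6 give the first claim.

If the right side of (4) is not $\bot$, then $M_0,\dots,M_k$ are defined and Lipschitz near $x$. For $i<k$, condition $(C_i)$ gives $\partial M_i=\{M_{i+1}\}$ there. Thus $\partial_\bot^kM_0=M_k$ near $x$, and (4) is $(C_k)$. ∎

## 5 Consistency of the Higher-Order Language

### 5.1 Higher-Order Primitives

Each higher-order primitive turns a scalar tower $f$ in variables $(x,t)\in\mathbb R^n\times\mathbb R$ into a tower in $x$. Throughout this subsection $f$ is smoothish.

#### 5.1.1 Integration

The $k$th level of $\mathtt{integral01}(f)$ at $(x;v)$ is $\int_0^1A(t)\,dt$, where

$$A(t)=f^{(k)}\big((x,t);(v_1,0),\dots,(v_k,0)\big).$$

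The integral is taken endpoint by endpoint, and it is $\bot$ if some $A(t)$ is $\bot$.

**Proposition 5.1.** *The tower $\mathtt{integral01}(f)$ is smoothish.*

*Proof.* Let $\varphi_j$ be smoothings of $f$. Suppose $(x_j,v_j)\to(x,v)$ and $A$ is nowhere $\bot$. Define $A_j(t)$ like $A(t)$, but at $(x_j,v_j)$, using either $f^{(k)}$ or $D^k\varphi_j$.

In both cases $A_j(t_j)\to A(t)$ whenever $t_j\to t$. By compactness, the $A_j$ are eventually uniformly bounded. The amount by which $A_j(t)$ protrudes from $A(t)$ tends to $0$, so bounded convergence gives $\int A_j\to\int A$. The first case proves continuity. The second shows that the maps $\int_0^1\varphi_j(\cdot,t)\,dt$ approximate the tower.

If the tower is $(k+1)$-finite at $x$, then so is $f$ at every $(x,t)$ with $t\in[0,1]$. The integrand of order $k$ is then real, which proves tightness. ∎

#### 5.1.2 Root Finding

We first record a consequence of Lemma 4.2.

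> $(*)$ Let $q$ be smoothish, and suppose $q^{(1)}(\cdot\,;u)\subseteq[c,\infty)$ near a compact convex set $K$, where $c>0$. Then for large $j$ its smoothings have slope at least $c$ in direction $u$ on $K$. So their limit $q^{(0)}$, which is real on $K$, increases strictly in direction $u$.

The same holds with signs reversed.

Let $q$ be a scalar smoothish map in $(x,t)$. It may have further variables, which we hold constant and suppress. Let $\Omega\subseteq\mathbb R^n$ be open, and let $Y:\Omega\to\mathcal R\setminus\{\bot\}$ be continuous. Using the operations of §4, form the following towers in $(x,v,t)$:

$$q_v=q'((x,t),(v,0)),\qquad q_t=q'((x,t),(0,1)),\qquad G=-\,q_v/q_t.$$

The *implicit tower* $y$ on $\Omega$ is defined, as in [1], by $y^{(0)}=Y$ and

$$y^{(k+1)}(x;v_0,\dots,v_k)=\big(G\circ\langle\mathrm{id},y\circ\mathrm{fst}\rangle\big)^{(k)}\big((x,v_0);(v_1,0),\dots,(v_k,0)\big).\tag{5}$$

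The right side uses only the levels of $y$ up to $k$. By induction, all levels are well defined and continuous.

**Proposition 5.2.** *Suppose $0\in q^{(0)}(x,t)$ whenever $x\in\Omega$ and $t$ is an endpoint of $Y(x)$. Then $y$ satisfies every $(C_k)$ on $\Omega$.*

*Proof.* Suppose $y$ is $(k+1)$-finite at $x$.

*What finiteness implies.* By the fine summand of (5), $G$ is $k$-finite at $(x,v_0,t)$ for some $v_0$ and all $t\in Y(x)$. Negation and division are unbounded when their numerator ranges over $\bot$, and so are their first derivatives when its direction does. The coarse summands, or the values if $k=0$, therefore show that $q_v/q_t$ and then $q_v$ are $k$-finite there.

By the fine summand of $q_v$ and by (3), $q$ is $(k+1)$-finite on $\{x\}\times Y(x)$. By the fine summand of the quotient, $q^{(1)}(\cdot\,;(0,1))$ excludes $0$ on that set. It has one sign by connectedness, say positive.

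*The approximants.* By compactness and the continuity of $Y$, we can choose an open ball $V\ni x$ in $\Omega$, a compact interval $I$, and $c>0$ such that:

- $Y(x')$ lies in the interior of $I$ for all $x'\in V$;
- near $\overline V\times I$, the tower $q$ is $(k+1)$-finite and $q^{(1)}(\cdot\,;(0,1))\subseteq[c,\infty)$.

By $(*)$, the function $q^{(0)}(x',\cdot)$ is real and strictly increasing on $I$. Both endpoints of $Y(x')$ are zeros of it, so $Y(x')$ is its unique zero.

Let $\varphi_j$ be smoothings of $q$. After shrinking $V$, for large $j$ each $\varphi_j(x',\cdot)$ changes sign on $I$ and has slope at least $c$. Its zero $\eta_j(x')$ is smooth in $x'$ by the implicit function theorem. If $x_j\to x'\in V$, every limit point of $\eta_j(x_j)$ is a zero of $q^{(0)}(x',\cdot)$. So $\eta_j$ approximates $y$ at order $0$ on $V$.

*Passing to the limit.* Classical implicit differentiation shows that $\eta_j$ obeys (5), with $\varphi_j$ in place of $q$. Let $i\le k$, and assume that on $V$ the tower $y$ is exact and approximated by $\eta_j$ up to order $i$. Then (5) computes $y^{(i+1)}$ in two stages.

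1. It evaluates $q^{(1)},\dots,q^{(i+1)}$ over the point $(x',Y(x'))$, at real arguments formed continuously from the inputs and from values of $y^{(0)},\dots,y^{(i)}$.
2. It combines the results by sums and by the levels of negation and division, with denominator at least $c$.

By Lemma 4.2, the first-stage results for $\varphi_j$ and $\eta_j$ converge to those for $q$ and $y$. The second stage is continuous, so $\eta_j$ approximates $y$ at order $i+1$. If $i<k$, the first-stage results are real by the tightness of $q$, so $y$ is also $(i+1)$-exact.

By induction, $y$ is $k$-exact on $V$ and approximated there at orders $k$ and $k+1$. Lemma 4.3 gives $(C_k)$ at $x$. ∎

Let $P_x$ and $N_x$ be the sets of $t$ for which $f^{(0)}(x,t)$ is entirely positive and entirely negative, respectively. The two root finders have value $Y=[L,U]$ on a domain $\Omega$, as follows.

| | $L(x)$ | $U(x)$ | $\Omega$ |
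|---|---|---|---|
| `cutRoot` | $\sup P_x$ | $\inf N_x$ | interior of $\{x:-\infty<L(x)\le U(x)<\infty\}$ |
| `firstRoot` | $\sup\{t\in[0,1]:[0,t]\subseteq P_x\}$ | $\inf(N_x\cap[0,1])$ | $\{x:0\in P_x,\ N_x\cap[0,1]\ne\emptyset\}$ |

On $\Omega$, each denotes the implicit tower with $q=f$. Outside $\Omega$, all levels are $\bot$. For the opposite sign convention, exchange $P_x$ and $N_x$.

**Proposition 5.3.** *The towers $\mathtt{cutRoot}(f)$ and $\mathtt{firstRoot}(f)$ are smoothish.*

*Proof.* A strict sign on a compact set of $t$ persists under small changes of $x$. So $\Omega$ is open, $L$ is lower semicontinuous on it, and $U$ is upper semicontinuous on it. That is, $Y$ is continuous.

Each endpoint of $Y(x)$ is a boundary point of one of the disjoint open sets $P_x$ and $N_x$, so it belongs to neither. Proposition 5.2 therefore applies. Extending by $\bot$ outside an open set preserves continuity and every $(C_k)$. ∎

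#### 5.1.3 Optimization

Let $S(x)$ be the set of $t\in[0,1]$ such that no $f^{(0)}(x,s)$, $s\in[0,1]$, lies strictly above $f^{(0)}(x,t)$. For real-valued $f$, this is the set of maximizers. The value of $\mathtt{argmax01}(f)$ is $Y(x)=\operatorname{hull}S(x)$. Its higher levels are given by cases:

- where $Y(x)\subseteq(0,1)$, they are those of the implicit tower for $q=f'$, with the direction argument of $f'$ held at $(0,1)$;
- where $Y(x)=0$ and $f^{(1)}((x,0);(0,1))<0$, or $Y(x)=1$ and $f^{(1)}((x,1);(0,1))>0$, they are $0$;
- elsewhere they are $\bot$.

The value $m(x)$ of $\mathtt{max01}(f)$ is obtained by taking the supremum of each endpoint of $f^{(0)}(x,t)$ over $t\in[0,1]$. It is $\bot$ if one of these intervals is. With $h=f\circ\langle\mathrm{id},\mathtt{argmax01}(f)\rangle$, the level $k+1$ of $\mathtt{max01}(f)$ at $(x;v_0,\dots,v_k)$ is $h'^{(k)}((x,v_0);(v_1,0),\dots,(v_k,0))$.

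**Proposition 5.4.** *The towers $\mathtt{argmax01}(f)$ and $\mathtt{max01}(f)$ are smoothish.*

*Proof.* The right endpoint of $f^{(0)}(x,\cdot)$ is upper semicontinuous, so it attains its maximum, possibly $+\infty$, at some $t^*\in[0,1]$. Then $t^*\in S(x)$. Lying strictly above is an open condition, so $S$ has closed graph. Hence $Y$ is continuous, and its endpoints belong to $S(x)$.

The first case holds on an open set. There, $(*)$ shows that $0\in f^{(1)}((x,t);(0,1))$ at each endpoint $t$ of $Y(x)$, since otherwise a nearby point would have a larger value. So Proposition 5.2 applies. In the second case, $(*)$ and the continuity of $Y$ show that $Y$ is constant near $x$. This case is thus also open, and the tower there is that of a constant. In the third case every $(C_k)$ is vacuous.

It follows that $h$ is smoothish. By (3), the level $k+1$ of $\mathtt{max01}(f)$ is $h^{(k+1)}(x;v_0,\dots,v_k)$ plus values of $h^{(k)}$ with a zero direction. These values vanish unless the first term is $\bot$, so the positive levels are those of $h$.

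Finally, $m$ is continuous by the compactness of $[0,1]$, and $m(x)\subseteq f^{(0)}(x,t^*)\subseteq h^{(0)}(x)$. So $m=h^{(0)}$ on the open set where $h$ is $1$-finite, and every $(C_k)$ is inherited from $h$. ∎

### 5.2 Functions and Derivatives at All Types

Each type $\tau$ has a set $[\![\tau]\!]_n$ of values depending on $n$ real parameters. A value $a\in[\![\tau]\!]_n$ can be reindexed along any smoothish $r:\mathbb R^l\rightsquigarrow\mathbb R^n$, giving $a\cdot r\in[\![\tau]\!]_l$.

- $[\![\Re]\!]_n$ is the set of smoothish maps $\mathbb R^n\rightsquigarrow\mathbb R$, and $a\cdot r=a\circ r$. Unit and products are interpreted componentwise.
- $[\![\sigma\to\tau]\!]_n$ is the set of families of functions $F_r:[\![\sigma]\!]_l\to[\![\tau]\!]_l$, indexed by all such $l$ and $r$. Here $(F\cdot r)_s=F_{r\circ s}$.
- $[\![\mathrm{Tan}\,\tau]\!]_n$ is the set of triples $(d,p,a)$, where $p=\langle p_0,p_1\rangle:\mathbb R^n\rightsquigarrow\mathbb R^d\times\mathbb R^d$ is smoothish and $a\in[\![\tau]\!]_d$. Reindexing replaces $p$ by $p\circ r$.

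These are the formulas of [1, §5], without the naturality condition on families or the quotient on triples. Variables, pairs and `let` have their usual meaning, and

$$[\![e_1\,e_2]\!]\gamma=([\![e_1]\!]\gamma)_{\mathrm{id}}([\![e_2]\!]\gamma),\qquad([\![\lambda x.e]\!]\gamma)_r(a)=[\![e]\!](\gamma\cdot r,a).$$

We describe constants on their full lists of arguments, and curry them as in the clause for $\lambda$. A first-order constant acts by composition. A primitive $T$ of §5.1 sends $F\in[\![\Re\to\Re]\!]_n$ to $T(F_{\mathrm{fst}}(\mathrm{snd}))$.

For the tangent constants, write $\hat p=\langle\langle\mathrm{id},p_0\rangle,\langle0,p_1\rangle\rangle$ and $\bar u=\langle u\circ\mathrm{fst},u'\rangle$.

- `tangent` sends $F$ and $(d,p,a)$ to $(n+d,\hat p,F_{\mathrm{fst}}(a\cdot\mathrm{snd}))$.
- `tangentValue` sends $(d,p,a)$ to $a\cdot p_0$.
- `tangent_R` sends $(d,p,a)$ to $\bar a\circ p$. Backwards, it sends $b$ to $(1,b,\mathrm{id})$.
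- `tangentProd` sends $(d,p,(a,b))$ to $((d,p,a),(d,p,b))$. Backwards, it sends $((d,p,a),(e,q,b))$ to $(d+e,\langle\langle p_0,q_0\rangle,\langle p_1,q_1\rangle\rangle,(a\cdot\mathrm{fst},b\cdot\mathrm{snd}))$.
- `tangentTo_R` sends $(d,p,F)$ to the pair of families whose values at $r,a$ are the coordinates of $\bar u\circ\widehat{p\circ r}$, where $u=F_{\mathrm{snd}}(a\cdot\mathrm{fst})$. Backwards, it sends $(F,H)$ to $(n+1,\langle\langle\mathrm{id},0\rangle,\langle0,1\rangle\rangle,K)$, where $K_r(a)=F_{\mathrm{fst}\circ r}(a)+(\mathrm{snd}\circ r)\times H_{\mathrm{fst}\circ r}(a)$.

The proof does not depend on the exact form of these clauses, only on the operations they use.

### 5.3 Consistency

A ground context describes some $\mathbb R^n$. The tower of a term in that context is its denotation in the environment of coordinate projections.

**Theorem 5.5 (Consistency).** *In the semantics above, let $\Gamma\vdash e:\tau$ be a term of $\lambda_S$, with $\tau$ and all types in $\Gamma$ ground. Then the tower of $e$ is smoothish, and each of its coordinates satisfies (4). This remains true if arbitrary smoothish maps are added as first-order constants.*

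*Proof.* The clauses of §5.2 form towers only from the maps of §4.4 and any added constants, by pairing, composition, differentiation and the primitives of §5.1. All these operations preserve consistency, by Propositions 4.5, 4.6, 5.1, 5.3 and 5.4.

Thus reindexing is well defined, by induction on types. By induction on typing derivations, every term $\Gamma\vdash e:\tau$, ground or not, maps $[\![\Gamma]\!]_n$ into $[\![\tau]\!]_n$. For ground $\tau$, an element of $[\![\tau]\!]_n$ is a tuple of smoothish maps. Proposition 4.7 then gives (4). ∎

## 6 Discussion

We now justify the four corrections.

**Coordinates.** The definition in [1] treats a tuple of outputs jointly. For $x\mapsto(\max(x,0),x)$, the first derivative at $0$ is not real, so that definition requires the second derivative to be $(\bot,\bot)$. The semantics gives $(\bot,0)$. The joint statement is therefore false at product types, while for scalar results the two readings agree. No constant with $n\ge1$ is lost by our reading: a jointly consistent tower is tight, and the proof of Lemma 4.2 applies to it.

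**Extension to boxes.** With the plain hull on unbounded boxes, $0\times\bot=0$. Then $x\times(1/x)$ has value $0$ at the origin and $1$ elsewhere, so it is not even continuous. Formula (1) gives $0\times\bot=\bot$, a rule that [1, §5.3] itself uses.

**Missing roots.** Apply `firstRoot` to $2+x-t$ near $x=0$. The printed value is $[1,\inf\emptyset]$, which is $1$ or $\bot$ depending on convention. The printed derivative is $1$, which is inconsistent with both. The domain $\Omega$ makes explicit the assumption in [1] that there is a root to find.

**Associativity.** Let $b$ be the derivative of $\max(x,0)$, so $b^{(0)}(0)=[0,1]$. Let $\Delta$ be the diagonal and $\mathrm{sub}$ subtraction. At $0$, the tower $(\mathrm{sub}\circ\Delta)\circ b$ has value $0$, but $\mathrm{sub}\circ(\Delta\circ b)$ has value $[-1,1]$. So smoothish maps do not form a category under (2), and the Yoneda lemma is unavailable. Our proof uses no category law, so it covers every bracketing. We make no claim about the program equivalences that those laws would provide.

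## 7 Related Work

| | higher-order functions | higher derivatives | nonsmooth functions | method |
|---|---|---|---|---|
| Warga [3] | no | no | yes | smooth approximation |
| Laurel et al. [8] | no | no | yes | interval dual numbers |
| Huot et al. [7] | yes | yes | no | logical relations |
| Di Gianantonio et al. [6] | yes | no | yes | logical relations |
| Sherman et al. [1] | yes | yes | yes | Clarke calculus and Yoneda (sketch) |
| This paper | yes | yes | yes | smooth approximation and tightness |

Sherman et al. [1] introduced the language, the consistency condition and the theorem. The differentiation formulas we verify are theirs, as is the use of presheaf and tangent constructions in §5.2. We know of no other proof of their theorem.

Warga's derivate containers [3], surveyed by Sussmann [4], describe a nonsmooth derivative through the derivatives of smooth approximants. They obtain their chain rule from the classical one. Ermoliev, Norkin and Wets [5] likewise define subgradients by mollification. Our method comes from this tradition. What we add is its application to whole towers, including interval values and $\bot$, and the tightness condition that makes it an exact characterization of consistency.

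Di Gianantonio, Edalat and Gutin [6] prove correctness of first derivatives in a language with Lipschitz functions, integration, suprema and recursion. Formula (1) is the standard domain-theoretic envelope, which they also use. Laurel et al. [8] prove that interval dual numbers enclose Clarke Jacobians of first-order programs.

Huot, Staton and Vákár [7] prove correctness of derivatives of all orders for smooth higher-order programs. The final induction in Theorem 5.5 is a standard argument of the kind they use.

## 8 Conclusion

Smoothish maps are exactly the tight limits of smooth maps. The Clarke derivative is needed only to establish this equivalence and to check the primitive `max`. With the corrections of §6, the consistency of $\lambda_S$ then follows from classical calculus and the continuity of interval evaluation.
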